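# Optimal Batch Sizes for Gradient Clustering in Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Werner et al. showed that a server which clusters one stochastic gradient per client incurs an error that no number of clients can remove. We ask how many gradients each client must contribute for this error to vanish. For clusters in $\mathbb R^d$ with variance $\sigma^2$ and separation $\Delta$, the answer is $\Theta(1+\min\{\sigma^2/\Delta^2,\ \sqrt d\,\sigma/\Delta\})$, for arbitrary noise distributions and any number of clusters. In low dimension, this is the square root of the batch size that a client needs to recognize its own cluster. We also determine the optimal batch size, up to constants, for finitely many clients of which some are Byzantine, and we attain it in polynomial time. Without any separation, batches of size $m$ determine the distribution of the clients' true gradients to a worst-case Wasserstein distance of $\Theta(\sigma\min\{1/\sqrt m,\sqrt d/m\})$. The main tool is an extrapolation formula by which batches of size $m$ simulate batches of size of order $m^2$.

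## 1 Introduction

Suppose that $N$ clients fall into $K$ unknown clusters. At the current model, a client in cluster $k$ draws stochastic gradients from a distribution $P_k$ on $\mathbb R^d$ with mean $\mu_k$. If each client reports $m$ gradients, then a message has the law

$$\sum_{k=1}^K w_k\,P_k^{\otimes m},\tag{1}$$

where $w_k$ is the weight of cluster $k$. Personalized training needs the centers $\mu_k$, which are the true gradients of the clusters. As in Werner et al. [1], we assume only that each $P_k$ has variance at most $\sigma^2$ and that the centers are $\Delta$ apart.

For $m=1$, Werner et al. prove that a squared error of order $\sigma^4/\Delta^2$ is unavoidable, even with infinitely many clients. Their algorithms reduce the error by averaging a batch, which shrinks $\sigma$ but still leaves one point per client. This raises a question: *if the batch is not averaged, how large must it be for the cost of clustering to disappear?*

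Write $s=\sigma/\Delta$. A client needs about $s^2$ gradients to tell two clusters apart, so $s^2$ is a natural guess. We show that this guess has the right order exactly when $d\gtrsim s^2$. In lower dimension the threshold is $s\sqrt d$, so the server can recover the centers although no client can be reliably assigned to one.

### 1.1 Related Work

**Clustered federated learning.** Methods such as IFCA [2] alternate between assigning clients and updating models. For mixed linear regression, Kong et al. [3] show that many small batches can partly replace large ones. The closest work to ours is [1].

- **Similarities:** We use its separation and variance assumptions, and we obtain robustness by thresholding.
- **Differences:** 1) Applied to batch averages, its clustering theorem requires $m\gtrsim s^2/\delta^2$ for a cluster of weight $\delta$. Our batch size is bounded independently of the weights. 2) Its error bound has a term that persists as $N\to\infty$, and ours does not. 3) We need no initial estimate of the centers. 4) Our error has a worse dependence on $\delta$, and we do not treat heterogeneity inside a cluster.

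**Mixtures from grouped samples.** Without assumptions on the components, $m=2K-1$ is necessary and sufficient to identify (1) [4]. Three samples suffice for linearly independent components [4, 5], and [6] interpolates between these cases. A consistent estimator is given in [7]. To our knowledge, the batch size required under separation of the means has not been determined before.

**Populations of parameters.** Tian, Kong and Valiant [8] show that $m$ tosses per coin determine a population of coin biases to Wasserstein distance $\Theta(1/m)$. They also treat tuples of coins. Vinayak et al. [9] obtain the rate $\max\{1/m,1/\sqrt{m\log N}\}$ for $m$ up to a small power of $N$. These arguments use polynomial approximation on a bounded parameter set. In our setting the noise is unknown, differs between clusters, and may have no third moment.

**Quantum mean estimation.** Up to logarithms, $\sigma\min\{1/\sqrt m,\sqrt d/m\}$ is the optimal error of a quantum mean estimator with $m$ queries [10]. That result and the polynomial method [11] suggested our upper bound. We borrow the use of random frequencies from [10, 12]. Our operator argument was inspired by Kothari and O'Donnell [13] and by transducers [14]. Our algorithm and proofs are classical and lose no logarithms.

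**Other tools.** Our truncation of a power series is classical [15]. The spectral step follows [16] and its kernel version [17]. The lower bound combines moment matching, as in [8, 9], with a counting argument in the spirit of [18].

### 1.2 Our Contributions

- We give a distribution-free extrapolation formula in the batch size (Lemma 1). It yields the optimal resolution of $m$ gradients per client in every dimension, without assuming clusters (Theorem 1).
- We give a polynomial-time, Byzantine-robust clustering algorithm whose error vanishes with $1/N$ and the fraction of malicious clients (Theorem 2).
- We prove that its batch size is optimal up to a constant, simultaneously in the separation, the dimension, the number of clients and the malicious fraction (Theorem 3).
- We derive a convergence guarantee for personalized training at a fixed batch size (Theorem 4).

## 2 Existing Clustering Methods at a Fixed Batch Size

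Threshold-Clustering [1] repeatedly moves an estimate toward the mean of the points within a radius $\tau$ of it. For a cluster of $n$ clients and a malicious fraction $\beta$, its stated squared error is of order

$$\sigma^2/n+\sigma^3/\Delta+\beta\sigma\Delta .\tag{2}$$

### 2.1 Failure Modes

**Example 1: two gradients never suffice.** We adapt the lower-bound example of [1]. Let $\Delta\ge\sigma$, $x=s^2/8$ and $y=1-2x+2x^2$. Each gradient equals $2\Delta$ times a Bernoulli variable.

- In the first instance, the Bernoulli parameters are $x$ and $1-x$, with equal weights.
- In the second, they are $0$ and $y$, and the latter has weight $1/(2y)$.

Both instances have separation at least $\Delta$ and variance at most $\sigma^2$. In both, the parameter has first moment $1/2$ and second moment $y/2$, so two-gradient messages have the same law. Yet the lower centers differ by $\sigma^2/(4\Delta)$.

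**Example 2: averaging merges close clusters.** Take $\mathcal N(0,\sigma^2)$ and $\mathcal N(\Delta,\sigma^2)$ with equal weights, and let $m\le4s^2$. This is below the separation that [1] assumes. The density of a batch average is symmetric and strictly unimodal. Hence, for every $\tau$, the only fixed point of Threshold-Clustering on the population is the midpoint $\Delta/2$. Moreover, every rule for assigning a client to a cluster errs with probability above $0.15$.

These examples suggest keeping several points per client and never assigning clients to clusters.

## 3 Proposed Method: Batch-Clustering (Algorithm 1)

The server turns each message into three features that are independent given the client's cluster. Two of them distinguish the clusters, in the sense that their expectations are linearly independent across clusters. The third encodes the center. The server averages the tensor product of these features over the clients and decomposes the result.

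**Notation.** We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. The variance of a random vector is $\mathbb E\|z-\mathbb Ez\|^2$. Tensors carry the Hilbert–Schmidt norm. Let $g^h_x\in L^2(\mathbb R^d)$ be the square root of the density of $\mathcal N(x,h^2I/4)$, so that

$$\langle g^h_x,g^h_y\rangle=\exp\big(-\|x-y\|^2/(2h^2)\big).$$

### 3.1 Analysis of Batch Extrapolation

Given i.i.d. points $z_0,z_1,\dots$, let $S_j=\sum_{l=0}^jD_lz_l$. Here $(D_0,\dots,D_j)$ is uniform on the probability simplex and independent of the points. Thus $S_j$ is a randomly weighted average of a batch of size $j+1$.

**Lemma 1 (Batch extrapolation).** *For every integer $r\ge1$ and real $\lambda>1$, there are explicit reals $\alpha_0,\dots,\alpha_{r-1}$ with $\sum_j|\alpha_j|\le2^re^{4\lambda}$ such that the following hold.*

*(a) For every distribution on $\mathbb R$ with mean $\mu$ and variance $v$,*
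$$\Big|\sum_{j<r}\alpha_j\,\mathbb Ee^{iS_j}-e^{i\mu}\Big|\le\frac v{\lambda^2}+e^{1-2r/\lambda}.$$

*(b) For every distribution on $\mathbb R^d$ with mean $\mu$ and variance at most $\sigma^2$, the statistic $\Psi=\sum_{j<r}\alpha_jg^h_{S_j}$ satisfies*
$$\|\mathbb E\Psi-g^h_\mu\|\le\frac{\sqrt3\,\sigma^2}{h^2\lambda^2}+e^{1-2r/\lambda}.$$

*Proof.* See A.1.

For an ordinary average of $r$ points, the error in (a) is of order $v/r$. With $\lambda=r/3$, extrapolation gives $9v/r^2+e^{-5}$. The large coefficients increase the variance, which can be offset by using more clients.

Our first theorem needs no clusters. A *population* is a random distribution $P$ on $\mathbb R^d$ with variance at most $\sigma^2$, whose mean has a law $G$ with finite first moment. A message consists of $m$ independent draws from $P$.

**Theorem 1 (Resolution of $m$ gradients).** *Let $\mathcal R=\sigma\min\{1/\sqrt m,\ \sqrt d/m\}$.*

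*(a) For every 1-Lipschitz $f:\mathbb R^d\to\mathbb R$, there is a randomized statistic $\hat f$ of $m$ points such that $|\mathbb E\hat f-f(\mu)|\lesssim\mathcal R$ for every distribution with mean $\mu$ and variance at most $\sigma^2$.*

*(b) Two populations with the same message law satisfy $W_1(G,G')\lesssim\mathcal R$, where $W_1$ is the Wasserstein distance. Some such pair has $W_1(G,G')\ge\mathcal R/18$.*

*Proof.* See A.2.

Thus the $1/m$ resolution known for coins [8] holds under a variance bound alone, and its sharp dependence on the dimension is $\sqrt d$.

### 3.2 Analysis of the Clustering Procedure

An *instance* consists of distributions $P_1,\dots,P_K$ and weights $w_k\ge\delta$ that satisfy the following.

- **Assumption 1** (Intra-cluster Similarity): Each client independently draws a cluster $k\sim w$ and then $m$ i.i.d. gradients from $P_k$.
- **Assumption 2** (Inter-cluster Separation): $\|\mu_k-\mu_l\|\ge\Delta$ for all $k\ne l$.
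- **Assumption 3** (Bounded Variance): Every $P_k$ has variance at most $\sigma^2$.

**Threat model.** An adversary sees all $N$ messages and replaces at most $\beta N$ of them. The server then makes its own random choices. It knows $\sigma,\Delta,\delta,\beta$, but not $K$. We set

$$\varepsilon=1/N+\beta,\qquad\ell=\min\{d,\ \log(e/\delta)\}.$$

**Setting the parameters.** Each batch is split into blocks of $b$ gradients, and we call the block averages *points*. There are two cases.

- *Large batches* ($\lfloor m/4\rfloor\ge256s^2$). Set $b=\lfloor m/4\rfloor$ and $\Delta_0=16\sigma/\sqrt b$, which is at most $\Delta$.
- *Small batches* (otherwise). Set $r=\lceil20000s^2\ell/m\rceil$, $b=\lfloor m/(4r+2)\rfloor$ and $\Delta_0=\Delta$.

In both cases let $\rho=\sigma/\sqrt b$ and $R=\max\{\rho,\Delta_0\}$.

To read off the centers, we use two linear maps on $L^2(\mathbb R^d)\otimes\mathbb R^{1+d}$. For $c\in\mathbb R^d$, define $\pi_c(y)\in\mathbb R$ and $\nu_c(y)\in\mathbb R^d$ by

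$$\pi_c(y)=\langle y,\ g^R_c\otimes(1,0)\rangle,\qquad\langle\nu_c(y),x\rangle=\langle y,\ R\,\partial_xg^R_c\otimes(1,0)+g^R_c\otimes(0,x)\rangle,$$

where $\partial_x$ differentiates in $c$ along $x\in\mathbb R^d$.

> **Algorithm 1: Batch-Clustering**
>
> 1. Set aside $n_0=\lceil10/\delta^2\rceil$ uniformly random clients. Call their first points *anchors*.
> 2. For every other client, compute two copies $F,F'$ of a feature and one vector $H$, using disjoint sets of points and independent randomness.
>    - Large batches: $F$ is the vector of indicators $\mathbb 1(\|z-c\|\le\Delta_0/4)$, indexed by the anchors $c$, for one point $z$. Put $B=\sqrt{n_0}$.
>    - Small batches: $F=\Psi\otimes\Psi'$, where $\Psi,\Psi'$ are copies of the statistic of Lemma 1 on disjoint sets of $r$ points, with $\lambda=r/3$ and $h=\Delta/\sqrt{10\ell}$. Put $B=64^r$.
>    - In both cases, $H=g^R_z\otimes(1,(z'-z)/R)$ for two further points $z,z'$.
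> 3. Form $Y=F\otimes F'\otimes(1,H)$, and replace it by zero if $\|Y\|>\tau=B^2/\sqrt\varepsilon$. Average over the clients and symmetrize the first two factors. Write the result as a pair $(\hat M_2,\hat M_3)$ of tensors of orders two and three.
> 4. Let $U$ be spanned by the eigenvectors of $\hat M_2$ with eigenvalue above $\delta^3/8$. Let $W$ be the projection onto $U$ followed by $(\hat M_2|_U)^{-1/2}$. Put $\hat A=(W\otimes W\otimes I)\hat M_3$.
> 5. Draw a standard Gaussian vector $u$ in the span of the vectors $H$. Compute an orthonormal eigenbasis $\{\hat o_k\}$ of $\hat A(\cdot,\cdot,u)$, and put $\hat y_k=\hat A(\hat o_k,\hat o_k,\cdot)$.
> 6. For each $k$, take the anchor $c$ that maximizes $\pi_c(\hat y_k)$. **Output** $\hat\mu_k=c+R\,\nu_c(\hat y_k)/\pi_c(\hat y_k)$.

Only $O(Nm)$ Gaussian functions occur, and their inner products are explicit. The algorithm therefore runs in time polynomial in $N,m,d$ in the real-arithmetic model.

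**Theorem 2.** *There is an absolute constant $C$ such that the following holds. Let Assumptions 1–3 hold, and suppose that*
$$m\ge\max\big\{4,\ 2048\min(s^2,\ s\sqrt\ell)\big\}.$$
*Put $\Gamma=C\delta^{-16}\exp(Cs^2\ell/m)$, and suppose that $\Gamma\varepsilon\le1$. Then with probability at least $0.9$, Algorithm 1 outputs exactly $K$ points, and after relabeling*
$$\max_k\|\hat\mu_k-\mu_k\|^2\le\Gamma\,\frac{\sigma^2}m\Big(\frac1N+\beta\Big).\tag{3}$$

*Proof.* See A.3.

In contrast to (2), the cost of clustering is now the factor $\Gamma$, which does not depend on $N$ or $\beta$. When $\Delta\ge23\sigma$, four gradients per client suffice, whatever the dimension and the number of clusters.

#### 3.2.1 Robustness

The malicious clients contribute $\Gamma\beta\sigma^2/m$ to (3), which does not grow with $\Delta$. Order $\beta\sigma^2/m$ is unavoidable even for one cluster, since the adversary can hide a mass of order $\beta/m$ at distance $\sigma\sqrt{m/\beta}$.

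#### 3.2.2 Optimality

Let $m^*_\infty$ be the least $m$ for which the law (1) determines the set of centers, among all instances with the given $\sigma,\Delta,d$ and any positive weights.

For finite $N$, let $m^*$ be the least $m$ for which some estimator finds the set of centers to Hausdorff distance $\Delta/3$ with probability $0.9$. The estimator must succeed against every adversary, on every instance whose weights are at least $\varepsilon^{1/32}$.

**Theorem 3 (Optimal batch size).** *For all $\sigma,\Delta,d$,*
$$m^*_\infty\asymp1+\min\{s^2,\ s\sqrt d\}.$$
*If $\varepsilon$ is below an absolute constant, then*
$$m^*\asymp1+\min\Big\{s^2,\ \ s\sqrt d+\frac{s^2d}{\log(1/\varepsilon)}\Big\}.$$
*Algorithm 1 attains the latter bound, with squared error at most $\varepsilon^{1/3}\Delta^2$.*

*Proof.* See A.4.

For $d\ll s^2$ there are three regimes. Batches of order $s^2$ are needed until $1/\varepsilon$ is exponential in $d$. The optimal batch size then falls like $1/\log(1/\varepsilon)$. It stops at $s\sqrt d$, below which additional clients cannot help.

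#### 3.2.3 Batch-Clustering on the Examples of Section 2.1

In Example 2 we have $\ell=1$, so Theorem 2 recovers both centers from batches of size $O(1+s)$. For Example 1, the next lemma shows that the third gradient is exactly what removes the ambiguity.

**Lemma 2.** *If $\Delta>2\sigma$, then $m^*_\infty=3$.*

*Proof.* See A.5.

### 3.3 Analysis of Personalized Training

Client $i$ can train its model as follows. At the current model, it runs Algorithm 1 on a fresh cohort of $N$ clients. It keeps the output nearest to an average of $\lceil160s^2\rceil$ fresh gradients of its own. It repeats this $\lceil6\log(10T)\rceil$ times. Among the results, it selects the one that is the center of the smallest ball containing more than half of them, a standard device [19]. It uses this vector for a gradient step of size $1/L$.

**Theorem 4.** *Suppose that at every model $x$, the stochastic gradients satisfy the hypotheses of Theorem 2, and that client $i$ belongs to a cluster with center $\nabla f_i(x)$. Let $f_i$ be $L$-smooth with infimum $f_i^*$, and let $\Gamma\sigma^2\varepsilon/m\le\Delta^2/16$. Then with probability at least $0.9$,*
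$$\frac1T\sum_{t=1}^T\|\nabla f_i(x_{t-1})\|^2\le\frac{2L(f_i(x_0)-f_i^*)}T+9\Gamma\,\frac{\sigma^2}m\Big(\frac1N+\beta\Big).$$

*Proof.* See A.6.

Only the owner of the model needs a batch of order $s^2$. The theorem assumes identical distributions within a cluster and separation at every model, which is more than the optimization results of [1] assume.

**Communication overhead.** A client only has to send its block averages. These are four vectors for large batches and $4r+2\lesssim s^2\ell/m$ vectors for small batches.

## 4 Conclusion

The error floor of gradient clustering disappears once each client contributes order $1+\min\{s^2,s\sqrt d\}$ gradients, and this order cannot be improved. Our results are theoretical, and we have not optimized the constants or the power of $\delta$. Two questions remain open: the optimal batch size for a prescribed small number of clusters, and the threshold when clients in a cluster share only their mean gradient.

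## A Proofs

### A.1 Proof of Lemma 1

**Notation.**

- For complex $|\zeta|<1$, let $a_-=\lambda\frac{1-\zeta}{1+\zeta}$ and $a_+=\lambda\frac{1+\zeta}{1-\zeta}$. Both have positive real part. Let $t=a_+-a_-=\frac{4\lambda\zeta}{1-\zeta^2}$.
- Let $\chi_j(\zeta)=e^{-a_+}t^j/j!$. It vanishes to order $j$ at zero, so $\chi_j(\zeta)=\sum_{n\ge j}\chi_{jn}\zeta^n$ with real $\chi_{jn}$.
- Let $\gamma=\frac{\lambda-1}{\lambda+1}\le e^{-2/\lambda}$. At $\zeta=\gamma$ we have $a_+=\lambda^2$ and $t=\lambda^2-1$.
- For a distribution on $\mathbb R$, let $\phi_j=\mathbb Ee^{iS_j}$ and $\Phi(\zeta)=\sum_{j\ge0}\chi_j(\zeta)\phi_j$. The series converges locally uniformly. Hence $\Phi$ is analytic on the unit disc, with Taylor coefficients $\Phi_n=\sum_{j\le n}\chi_{jn}\phi_j$.

*Proof of Lemma 1.* Define

$$\alpha_j=e\sum_{n=j}^{r-1}(\gamma^n-\gamma^{2r-n})\chi_{jn}.$$

On $|\zeta|=1/2$ we have $|e^{-a_+}|\le1$ and $|t|\le8\lambda/3$. Cauchy's estimate gives $|\chi_{jn}|\le2^n(8\lambda/3)^j/j!$. Therefore $\sum_j|\alpha_j|\le e\,2^re^{8\lambda/3}\le2^re^{4\lambda}$.

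For part (a), we have

$$\begin{aligned}\Big|\sum_{j<r}\alpha_j\phi_j-e^{i\mu}\Big|&\overset{(i)}\le e\gamma^r\Big|\sum_{n\ge0}\gamma^{|n-r|}\Phi_n\Big|+|e\,\Phi(\gamma)-e^{i\mu}|\\&\overset{(ii)}\le e\gamma^r+|e\,\Phi(\gamma)-e^{i\mu}|\\&\overset{(iii)}\le e^{1-2r/\lambda}+v/\lambda^2 .\end{aligned}$$

The steps hold for the following reasons.

- (i) By definition, $\sum_j\alpha_j\phi_j=e\sum_{n<r}(\gamma^n-\gamma^{2r-n})\Phi_n$. Subtracting this from $e\,\Phi(\gamma)=e\sum_n\gamma^n\Phi_n$ leaves $e\gamma^r\sum_n\gamma^{|n-r|}\Phi_n$.
- (ii) Lemma 3 below gives $|\Phi|\le1$, and hence $|\Phi_n|\le1$. The Poisson kernel $\mathcal P(x)=\sum_{n\in\mathbb Z}\gamma^{|n|}e^{inx}$ is nonnegative and has average one. For $0<\varrho<1$,
$$\sum_{n\ge0}\gamma^{|n-r|}\Phi_n\varrho^n=\frac1{2\pi}\int_0^{2\pi}\Phi(\varrho e^{ix})\,e^{-irx}\,\mathcal P(x)\,dx .$$
The right side has modulus at most one. Let $\varrho\uparrow1$.
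- (iii) We have $e\,\Phi(\gamma)=\mathbb E\phi_J$ for $J\sim\mathrm{Poisson}(\lambda^2-1)$. The variable $S_j$ has mean $\mu$ and variance $v\,\mathbb E\sum_lD_l^2=2v/(j+2)$. Taylor's theorem gives $|\phi_j-e^{i\mu}|\le v/(j+2)$. Finally, using $x\le e^{-(1-x)}$,
$$\mathbb E\frac1{J+2}=\int_0^1x\,e^{-(\lambda^2-1)(1-x)}dx\le\frac1{\lambda^2}.$$

For part (b), Plancherel's theorem gives

$$\|\mathbb E\Psi-g^h_\mu\|^2=\mathbb E_\omega\Big|\sum_j\alpha_j\mathbb Ee^{i\langle\omega,S_j\rangle}-e^{i\langle\omega,\mu\rangle}\Big|^2,\qquad\omega\sim\mathcal N(0,h^{-2}I).$$

Apply (a) to $\langle\omega,z\rangle$. Its variance is $\omega^\top\Sigma\omega$, where $\Sigma$ is the covariance of $z$, and

$$\mathbb E(\omega^\top\Sigma\omega)^2=h^{-4}\big((\operatorname{tr}\Sigma)^2+2\operatorname{tr}\Sigma^2\big)\le3\sigma^4/h^4 .$$

Minkowski's inequality completes the proof. ∎

**Lemma 3 (Boundedness).** *For every distribution $P$ on $\mathbb R$, we have $|\Phi|\le1$ on the unit disc.*

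*Proof.* By truncation and dominated convergence, we may assume that $P$ has bounded support. On $L^2(P)$, let $X$ be multiplication by the variable, and let $\Pi$ be the orthogonal projection onto the constant function $\mathbf 1$. Iterating Duhamel's formula gives

$$e^{iX+t\Pi}=\sum_{j\ge0}\frac{t^j}{j!}\,\mathbb E_D\big[e^{iD_jX}\,\Pi\,e^{iD_{j-1}X}\cdots\Pi\,e^{iD_0X}\big],$$

where $1/j!$ is the volume of the simplex. For fixed $D$, the matrix element of the bracket at $\mathbf 1$ is $\prod_l\mathbb E_ze^{iD_lz}$. The average of this product over $D$ is $\phi_j$. Multiplying by $e^{-a_+}$, we obtain

$$\Phi(\zeta)=\langle\mathbf 1,e^{\mathcal A}\mathbf 1\rangle,\qquad\mathcal A=iX-a_-\Pi-a_+(I-\Pi).$$

Since $X$ is self-adjoint and $\operatorname{Re}a_\pm>0$, we have $\operatorname{Re}\langle f,\mathcal Af\rangle\le0$ for all $f$. Hence $\|e^{\mathcal A}\|\le1$. ∎

### A.2 Proof of Theorem 1

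Let $\bar z$ be the average of the $m$ points. The statistic $f(\bar z)$ has bias at most $\sigma/\sqrt m$. For (a), it remains to obtain bias $O(\sigma\sqrt d/m)$ when $m\ge2$.

**Notation.**

- Let $r=\lfloor m/2\rfloor$ and $J=\lceil\log_2r\rceil$, so that $J<r$. Let $h_j=2^j\sigma/r$, so that $h_J\ge\sigma$.
- Let $f_j=f*\mathcal N(0,h_j^2I/4)$ and $u_j=f-f*\mathcal N(0,3h_j^2I/4)$. Then $|f-f_0|\le\sqrt d\,h_0$, $|u_j|\le\sqrt d\,h_j$, and
$$f_j(\mu)-f_{j+1}(\mu)=\int u_j\,(g^{h_j}_\mu)^2 .$$
- For $j<J$, let $\Psi_j,\Psi_j'$ be independent copies of the statistic of Lemma 1, with $h=h_j$ and $\lambda=r/(j+1)>1$. They use two disjoint sets of $r$ points. The same two sets serve all $j$.

*Proof of Theorem 1.* Put $\hat f=f_J(\bar z)+\sum_{j<J}\int u_j\Psi_j\Psi_j'$. Then

$$\begin{aligned}|\mathbb E\hat f-f(\mu)|&\overset{(i)}\le\sqrt d\,h_0+|\mathbb Ef_J(\bar z)-f_J(\mu)|+\sum_{j<J}\sqrt d\,h_j\big\|(\mathbb E\Psi_j)^2-(g^{h_j}_\mu)^2\big\|_{L^1}\\&\overset{(ii)}\le\sqrt d\,h_0+\frac\sigma m+35\sqrt d\,h_0\sum_{j\ge0}(j+1)^22^{-j}\ \lesssim\ \frac{\sigma\sqrt d}m .\end{aligned}$$

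- (i) Write $f=(f-f_0)+\sum_{j<J}(f_j-f_{j+1})+f_J$, and use the independence of $\Psi_j$ and $\Psi_j'$.
- (ii) The Hessian of $f_J$ has operator norm at most $2/h_J\le2/\sigma$, which bounds the second term. By Lemma 1(b),
$$\epsilon_j:=\|\mathbb E\Psi_j-g^{h_j}_\mu\|\le\sqrt3(j+1)^24^{-j}+e^{1-2j}\le5(j+1)^24^{-j}\le5 .$$
By Cauchy–Schwarz, the $L^1$ norm is at most $\epsilon_j(2+\epsilon_j)\le7\epsilon_j$.

This proves (a). If two populations have the same message law, then $\hat f$ has the same expectation under both. Hence $|\int f\,dG-\int f\,dG'|\lesssim\mathcal R$, and Kantorovich duality gives the upper bound in (b).

For the lower bound, apply Lemma 6 in A.4 with $p=\min\{d,m\}$, $q=m$ and $\Delta=\sigma\sqrt p/(18m)=\mathcal R/18$. The populations with weights $\kappa^+$ and $\kappa^-$ have the same message law. Every mean of one is at least $\Delta$ from every mean of the other. ∎

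### A.3 Proof of Theorem 2

**Parameters.** In the small-batch case, $m/8\le\lfloor m/4\rfloor<256s^2$. So $m<2048s^2$, and the hypothesis forces $m\ge2048s\sqrt\ell$. It follows that $10\le r\le40000s^2\ell/m$ and $4r+2\le5r\le m$. Hence $b\ge1$, $b\ge m/(10r)$, and

$$br^2\ge2000s^2\ell,\qquad R/\Delta_0\le r,\qquad R^2\le2048r^2\sigma^2/m.\tag{4}$$

In the large-batch case, $R=\Delta_0$ and $R^2\le2048\sigma^2/m$. In both cases $\|F\|\le B$, since $2^re^{4r/3}\le8^r$.

**Anchors.** For large $C$, the hypothesis $\Gamma\varepsilon\le1$ gives $n_0\le N/2$ and $\beta n_0\le0.01$. So with probability at least $0.99$, no anchor is corrupted.

By Chebyshev's inequality, each original anchor lies within $2\rho$ of $\mu_k$ with probability at least $3\delta/4$. Therefore every center $\mu_k$ has such an anchor $c_k$, except with probability $\delta^{-1}e^{-7.5/\delta}<0.01$.

We condition on the choice of anchor clients and on their original messages, and assume that all the $c_k$ exist. We define the features using the original anchors, which agrees with the algorithm when no anchor is corrupted. The other original messages are still i.i.d.

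**Notation.**

- Let $a_k$ and $y_k$ be the expectations of $F$ and $H$ in cluster $k$. In each cluster $\mathbb E\|H\|^2\le3$, so $\|y_k\|\le\sqrt3$.
- Let $M_2=\sum_kw_k\,a_k\otimes a_k$ and $M_3=\sum_kw_k\,a_k\otimes a_k\otimes y_k$. By independence within a cluster, $\mathbb EY=(M_2,M_3)$.
- Let $\xi=40B^2\sqrt\varepsilon$ and $\eta=\delta^{-6}(R/\Delta_0)\,\xi$.

*Proof of Theorem 2.* For large batches, $\eta\lesssim\delta^{-8}\sqrt\varepsilon$. For small batches, $\eta\le\delta^{-6}e^{O(r)}\sqrt\varepsilon$. Taking $C$ large therefore makes $\eta$ smaller than any prescribed constant. By the bounds on $R$, it also makes $R^2\eta^2$ smaller than any prescribed multiple of $\Gamma\sigma^2\varepsilon/m$. So it suffices to prove $\|\hat\mu_k-\mu_k\|\lesssim R\eta$, which we do in four steps.

**(i) Thresholding.** We have $\mathbb E\|Y\|^2\le4B^4$. The average in Step 3 has three sources of error.

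- Thresholding shifts the expectation by at most $4B^4/\tau=4B^2\sqrt\varepsilon$.
- With probability $0.99$, the sampling error is at most $\sqrt{800}\,B^2/\sqrt N$, by Chebyshev's inequality.
- Replaced messages change the average by at most $4\tau\beta\le4B^2\sqrt\varepsilon$.

Symmetrization does not increase the error. So $(\hat M_2,\hat M_3)$ is within $\xi$ of $(M_2,M_3)$.

**(ii) Whitening.** By Lemma 4 below, $M_2$ has rank $K$, and its nonzero eigenvalues are at least $\delta^3/4$. Since $\xi\le\delta^3/16$, Weyl's inequality gives $\dim U=K$. Also $\|W\|_{\rm op}^2\le8/\delta^3$.

Let $V$ have columns $v_k=\sqrt{w_k}\,Wa_k$. Then

$$\|VV^\top-I\|=\|W(M_2-\hat M_2)W^\top\|\le\xi_1:=8\xi/\delta^3\le1/2 .$$

Replacing the singular values of $V$ by one gives an orthonormal basis $o_1,\dots,o_K$ of $U$ with $\|v_k-o_k\|\le\xi_1$. Put $A=\sum_ko_k\otimes o_k\otimes y_k$. The tensor $\hat A$ is within $\xi_1$ of $\sum_kv_k\otimes v_k\otimes y_k$. Since $K\le1/\delta$, we obtain

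$$\|\hat A-A\|\le6K\xi_1\lesssim\delta^{-4}\xi .$$

**(iii) Diagonalization.** Extend $u$ to a standard Gaussian vector on a finite-dimensional space that also contains the $y_k$. This leaves $\hat A(\cdot,\cdot,u)$ unchanged. With probability $0.99$, Markov's inequality gives $\|(\hat A-A)(\cdot,\cdot,u)\|\le10\|\hat A-A\|$.

The matrix $A(\cdot,\cdot,u)$ has eigenvectors $o_k$ and eigenvalues $\langle y_k,u\rangle$. By Lemma 5(b) below and a union bound, with probability $0.99$ these eigenvalues are pairwise at least $\Delta_0/(200RK^2)$ apart.

We use the Davis–Kahan theorem in the following form [20]. If an eigenvalue of a symmetric matrix is at distance at least $\mathrm{gap}$ from all the others, then a symmetric perturbation $E$ moves its unit eigenvector by at most $2^{3/2}\|E\|_{\rm op}/\mathrm{gap}$, up to sign.

After relabeling and choosing signs, this gives $\|\hat o_k-o_k\|\lesssim\eta$. Since $\|A(x,x',\cdot)\|\le\sqrt3\|x\|\|x'\|$, we get

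$$\|\hat y_k-y_k\|\le\|\hat A-A\|+2\sqrt3\,\|\hat o_k-o_k\|\lesssim\eta .$$

**(iv) Reading off the centers.** Lemma 5(a) gives $\pi_{c_k}(y_k)\ge e^{-5/2}$. Hence, for the anchor $c$ chosen in Step 6, both $\pi_c(\hat y_k)$ and $\pi_c(y_k)$ are at least $e^{-5/2}-O(\eta)\ge0.05$. The same lemma gives $\mu_k=c+R\,\nu_c(y_k)/\pi_c(y_k)$ and $\|\nu_c(y_k)\|\le\sqrt6$. Comparing this with the formula for $\hat\mu_k$ yields $\|\hat\mu_k-\mu_k\|\lesssim R\eta$.

The five failure probabilities sum to at most $0.05$. ∎

**Lemma 4 (The features distinguish the clusters).** *For every $\kappa\in\mathbb R^K$, we have $\|\sum_k\kappa_ka_k\|\ge\frac\delta2\|\kappa\|_2$.*

*Proof.* It suffices to find unit vectors $t_l$ such that

$$\langle a_k,t_k\rangle-\sum_{l\ne k}|\langle a_k,t_l\rangle|\ge\tfrac12\quad\text{for all }k.\tag{5}$$

Indeed, $\sum_l\operatorname{sgn}(\kappa_l)t_l$ has norm at most $1/\delta$. By (5), its inner product with $\sum_k\kappa_ka_k$ is at least $\|\kappa\|_1/2$.

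*Large batches.* Let $t_l$ be the coordinate vector of the anchor $c_l$. Here $2\rho=\Delta_0/8$. So the ball of radius $\Delta_0/4$ around $c_l$ contains the ball of radius $2\rho$ around $\mu_l$, and has $P_l$-point probability at least $3/4$. It also lies within $3\Delta_0/8$ of $\mu_l$, so these balls are disjoint. This gives (5).

*Small batches.* Write $g_k=g^h_{\mu_k}$, so that $\langle g_k,g_l\rangle=\exp(-5\ell\|\mu_k-\mu_l\|^2/\Delta^2)$. We claim that

$$\sum_{l\ne k}\langle g_k,g_l\rangle\le0.04 .$$

If $\ell=\log(e/\delta)$, the sum is at most $\delta^{-1}(\delta/e)^5\le e^{-5}$. Suppose that $\ell=d$. By volume, at most $(2j+3)^d\le5^{jd}$ centers lie at a distance in $[j\Delta,(j+1)\Delta)$ from $\mu_k$. The sum is then at most $\sum_{j\ge1}(5e^{-5})^{jd}<0.04$. This proves the claim. In particular, the Gram matrix of the $g_k$ has operator norm at most $1.04$.

Let $\bar\Psi_k$ be the expectation of $\Psi$ in cluster $k$. By Lemma 1(b) and (4),

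$$\|\bar\Psi_k-g_k\|\le\frac{90\sqrt3\,s^2\ell}{br^2}+e^{-5}\le0.1 .$$

Take $t_l=g_l\otimes g_l$, so that $\langle a_k,t_l\rangle=\langle\bar\Psi_k,g_l\rangle^2$. The term $l=k$ is at least $0.81$. The other terms sum to at most $(0.04+0.1\sqrt{1.04})^2<0.03$. This gives (5). ∎

**Lemma 5 (The vectors $y_k$ encode the centers).** *The maps $\pi_c$ and $\nu_c$ have operator norms at most $1$ and $\sqrt2$. Moreover:*

*(a) $\nu_c(y_k)=\pi_c(y_k)(\mu_k-c)/R$, and $\pi_c(y_k)\ge\exp\big(-(\|\mu_k-c\|^2+\rho^2)/(2R^2)\big)$.*

*(b) $\|y_k-y_l\|\ge\Delta_0/(4R)$ for $k\ne l$.*

*Proof.* The norm bounds follow from $\|g_c^R\|=1$ and $\|R\,\partial_xg^R_c\|=\|x\|$. Direct computation gives

$$\pi_c(H)=e^{-\|z-c\|^2/(2R^2)},\qquad\nu_c(H)=\pi_c(H)\,(z'-c)/R .$$

Part (a) follows from the independence of $z$ and $z'$ and from Jensen's inequality.

For (b), take $c=\mu_k$ and write $D=\|y_k-y_l\|$. Then $\nu_c(y_k)=0$ and $\pi_c(y_l)\ge e^{-1/2}-D$. Hence

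$$\sqrt2\,D\ge\|\nu_c(y_l)\|\ge(e^{-1/2}-D)\,\Delta_0/R .$$

Since $\Delta_0\le R$ and $e^{-1/2}/(1+\sqrt2)>1/4$, the claim follows. ∎

### A.4 Proof of Theorem 3

Write $\Lambda=\log(1/\varepsilon)$.

**Upper bounds.** Suppose that two instances have the same message law at a batch size $m\ge\max\{4,2048\min(s^2,s\sqrt d)\}$. Apply Theorem 2 with $\beta=0$ and with $\delta$ equal to the smallest weight in either instance. With probability at least $0.8$, the output satisfies (3) for both. Letting $N\to\infty$ shows that their centers coincide. This bounds $m^*_\infty$.

For $m^*$, take $\delta=\varepsilon^{1/32}$, so that $\ell\le\min\{d,\Lambda\}$. Let $m$ be at least $C'$ times the claimed expression, for a large constant $C'$. Then the batch condition of Theorem 2 holds, and $s^2\ell/m\le\Lambda/C'$. For small $\varepsilon$, this gives $\Gamma\le C\varepsilon^{-1/2-C/C'}\le\varepsilon^{-0.6}$. The squared error is at most

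$$\Gamma\varepsilon\,\Delta^2s^2/m\le\varepsilon^{0.4}\Lambda\Delta^2\le\varepsilon^{1/3}\Delta^2 .$$

**Lower bounds.** We may assume $s\ge18$, since otherwise the claimed expressions are bounded by a constant.

Given $p$ and $q$, take $Q_1,\dots,Q_n$ and $\kappa$ from Lemma 6 below. Let $k_+$ and $k_-$ index the largest and the smallest entry of $\kappa$, and let $\upsilon$ be uniform on the other indices. The weights $w^\pm=(\kappa^\pm+\upsilon)/2$ define two instances. Each has $n-1$ clusters, all of weight at least $1/(2n)$. The first omits $k_-$ and the second omits $k_+$, so their sets of centers are at Hausdorff distance at least $\Delta$. Their message laws differ by $\frac12\sum_k\kappa_kQ_k^{\otimes m}$.

For $m^*_\infty$, take $p=\min\{d,\lfloor s^2/324\rfloor\}$ and $q=\lfloor s\sqrt p/18\rfloor\ge p$. The laws agree for $m\le q$, and $q\gtrsim\min\{s^2,s\sqrt d\}$.

For $m^*$, we first show that estimation fails whenever the two message laws are within total variation $\varepsilon^2$. Under the first instance, the adversary maximally couples each message to a message from the second. It substitutes the coupled messages if at most $\beta N$ of them differ. By Markov's inequality, this fails with probability at most $N\varepsilon^2/\max\{1,\beta N\}\le2\varepsilon$. No output is within $\Delta/3$ of both sets of centers. So the two success probabilities sum to at most $1+2\varepsilon<1.8$.

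Now take

$$p=\min\{d,\ \lfloor s^2/324\rfloor,\ \lfloor\Lambda/1000\rfloor\},\qquad q=\min\{\lfloor s\sqrt p/18\rfloor,\ \lceil2\Lambda\rceil\}.$$

Then $1\le p\le q\le3\Lambda$. The weights are admissible, because

$$\log(2n)\le\log4+p\log(18\Lambda/p)\le\log4+\frac\Lambda{1000}\log18000\le\frac\Lambda{32}.$$

There are two cases.

- If $q=\lfloor s\sqrt p/18\rfloor$, the laws agree for $m\le q$, so $m^*\gtrsim s\sqrt p$. In this case $s\sqrt p\lesssim\Lambda$.
- If $q=\lceil2\Lambda\rceil$, the laws are within $\varepsilon^2$ for $m\le s^2p/(7000q)$, so $m^*\gtrsim s^2p/\Lambda$. In this case $\Lambda\lesssim s\sqrt p$.

In both cases $m^*\gtrsim s\sqrt p+s^2p/\Lambda$. If $p=d$, this proves the claim. For either of the other two values of $p$, it gives $m^*\gtrsim s^2$. ∎

**Lemma 6 (Moment matching).** *Let $p,q$ be integers with $1\le p\le d$ and $p\le q\le s\sqrt p/18$. There are distributions $Q_1,\dots,Q_n$ satisfying Assumptions 2 and 3, with $3\le n\le2(6q/p)^p$, and a vector $\kappa=\kappa^+-\kappa^-$, where $\kappa^\pm$ are probability vectors with disjoint supports, such that*

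$$\sum_k\kappa_kQ_k^{\otimes m}=0\ \text{ for }m\le q,\qquad\Big\|\sum_k\kappa_kQ_k^{\otimes m}\Big\|_1\le e^{-q}\ \text{ for }m\le\frac{s^2p}{7000q}.$$

*Proof.* Let $t=18q/(s\sqrt p)\le1$, and let $\mathbf e_1,\dots,\mathbf e_p$ be coordinate vectors of $\mathbb R^d$. For $\theta\in[-t,t]^p$, let $Q_\theta$ give mass $(1\pm\theta_j)/(2p)$ to $\pm\sigma\mathbf e_j$. Its mean is $\sigma\theta/p$, and its variance is at most $\sigma^2$. Two such means are $\Delta$ apart when $\|\theta-\theta'\|\ge p/s$.

The balls of radius $p/s$ around a maximal $(p/s)$-separated subset of the cube cover the cube. The unit ball has volume at most $(2\pi e/p)^{p/2}$. So this subset has at least

$$\big(2ts/\sqrt{2\pi ep}\big)^p>(6q/p)^p>(2eq/p)^p\ge\binom{q+p}p$$

points. Choose $n=\binom{q+p}p+1$ of them, and put $Q_k=Q_{\theta_k}$.

Polynomials of degree at most $q$ in $\theta$ form a space of dimension $n-1$. Hence some $\kappa\ne0$ satisfies $\sum_k\kappa_kf(\theta_k)=0$ for all such polynomials $f$. In particular $\sum_k\kappa_k=0$, and we normalize to $\|\kappa\|_1=2$. The masses of $Q_\theta^{\otimes m}$ are polynomials of degree $m$ in $\theta$, which proves the first claim.

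For the second claim, let $Q_{\mathbf 0}$ be the distribution with $\theta=0$. Then $\sum_zQ_\theta(z)Q_{\theta'}(z)/Q_{\mathbf 0}(z)=1+\langle\theta,\theta'\rangle/p$. By Cauchy–Schwarz,

$$\Big\|\sum_k\kappa_kQ_k^{\otimes m}\Big\|_1^2\le\sum_{k,l}\kappa_k\kappa_l\Big(1+\frac{\langle\theta_k,\theta_l\rangle}p\Big)^m\le4\sum_{j>q}\binom mjt^{2j}\le4\sum_{j>q}\Big(\frac{emt^2}q\Big)^j .$$

The second inequality holds because the terms of degree at most $q$ in the binomial expansion cancel. The bound on $m$ gives $emt^2/q\le324e/7000<e^{-2}$. So the right side is at most $e^{-2q}$. ∎

### A.5 Proof of Lemma 2

Example 1 shows that $m^*_\infty\ge3$.

For the converse, we first show that the components of an instance are linearly independent. Otherwise $\sum_k\kappa_k^+P_k=\sum_l\kappa^-_lP_l$ for some probability vectors $\kappa^\pm$ with disjoint supports. Draw $z$ from this common mixture. Then draw labels $k$ and $l$ from their conditional laws given $z$ in the two representations. Since $k\ne l$ almost surely,

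$$\Delta\le(\mathbb E\|\mu_k-\mu_l\|^2)^{1/2}\le(\mathbb E\|\mu_k-z\|^2)^{1/2}+(\mathbb E\|z-\mu_l\|^2)^{1/2}\le2\sigma,$$

which is a contradiction.

Vandermeulen and Scott [4] prove that if a mixture has linearly independent components, then no other mixture with at most as many components has the same three-sample law. Given two instances with the same three-sample law, apply this result to one with the larger number of components. It shows that the instances coincide. ∎

### A.6 Proof of Theorem 4

Let $\mathcal E=(\Gamma\sigma^2\varepsilon/m)^{1/2}\le\Delta/4$. By Chebyshev's inequality, the client's own average is at distance less than $\Delta/4$ from $\nabla f_i(x)$ with probability at least $0.9$. If this holds and Algorithm 1 succeeds, then the nearest output belongs to the client's cluster. So, given the past, each repetition returns a vector within $\mathcal E$ of $\nabla f_i(x)$ with probability at least $0.8$.

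By Hoeffding's inequality and a union bound, with probability at least $0.9$, more than half of the repetitions are accurate in every round. The selected ball then has radius at most $2\mathcal E$ and contains an accurate result. So the selected vector $v_t$ is within $3\mathcal E$ of $\nabla f_i(x_{t-1})$.

By smoothness, the step $x_t=x_{t-1}-v_t/L$ satisfies

$$f_i(x_t)\le f_i(x_{t-1})-\frac1{2L}\|\nabla f_i(x_{t-1})\|^2+\frac1{2L}\|v_t-\nabla f_i(x_{t-1})\|^2 .$$

Summing over $t$ proves the theorem. ∎
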